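# Spurious U-shaped Cox curves under follow-up averaging: an exact criterion in continuous and grouped time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A marker is often averaged over each subject's completed follow-up, and the average is then given a curved effect in Cox regression. Suppose that the marker is stationary and varies within subjects, and that marker, event time and censoring time are independent. We prove that if the hazard has $\lambda(t)/t$ non-increasing, then every model with one linear and one strictly convex term has a U-shaped least-false curve, with its nadir inside the range of the data. An exponential moment is required, but no distributional form, mixing condition or particular censoring law. The conclusion also holds for Gompertz hazards of rate $\alpha$ followed for at most $2/\alpha$. Among designs in which events can occur arbitrarily early, we characterise exactly those for which it holds for all such markers. For Weibull hazards it holds at every scale and under every censoring law if and only if the shape is at most $2$. With equally spaced visits, exact exit times and non-binary markers, the threshold is $\log_2 3$. In a Gaussian benchmark with rare events and a common censoring time, the U-shape of a quadratic fit survives any log-linear true effect.

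## 1 Introduction

Many studies of a repeatedly measured risk factor reduce it to one average per subject, taken up to the event or censoring. Three forms are common.

*Mean achieved level.* Blood pressure or glycated haemoglobin is averaged over the time on treatment. *Time in range.* An indicator of being in a therapeutic range is averaged in the same way. *Annualised change.* The difference between the last and first readings is divided by the time between them, which averages the increments.

The average is often entered through a quadratic or a spline, and the lowest point of the fitted curve is read as an optimal level. There is a simple reason for concern. A subject who fails has a shorter record than the others in the risk set, and short averages tend to be more extreme in both directions. Both tails may then look dangerous even if the marker is irrelevant. This paper determines when that must happen.

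### Motivation and related work

Wolfe and Strawderman (1996) warned against using whole-follow-up averages as baseline covariates. J- and U-shaped curves have since been reported for mean on-treatment blood pressure (Messerli et al. 2006) and mean glycated haemoglobin (Currie et al. 2010). We make no claim about the cause of the curve in any particular study.

The closest work is Akhmedov (2026). It applies least-false Cox theory (Struthers and Kalbfleisch 1986) to the affine covariate $A+\gamma(T\wedge C)$, and proves that under the null its score at zero is non-positive for $\gamma>0$. We adopt its treatment of the partial likelihood as an observed-data criterion. That paper leaves summaries of fluctuating trajectories outside its scope. Its mechanism is a drift in the mean of the summary, and the average of a stationary marker has no such drift.

The second ingredient is the convex order. Means of exchangeable variables decrease in this order as terms are added (Marshall and Proschan 1965). Pitman (2018) treats randomly weighted averages of independent variables, and Wainer (2007) describes how small samples populate the extremes in applications. For dependent data the monotonicity is false. An alternating sequence of signs averages to $0$ over two terms and to $\pm1/3$ over three.

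### The gap

The argument about short records is therefore not a proof, and we show that its conclusion can be reversed. We know of no answer to the following questions.

1. For which laws of event and censoring time does averaging create a U-shape for every stationary marker?
2. Do the usual hazards have this property, whatever the censoring?
3. What changes when the marker is read on a grid of visits?
4. Can the artefact bend a true monotone effect?

### Contributions

**From score to curve.** Under the null and a moment condition, the sign of one score determines the global shape of a two-term fit, and a non-zero score forces an interior turning point (Theorem 3.4).

**An exact criterion.** The U-shape is universal over fluctuating stationary markers if and only if the design satisfies a deterministic inequality for translates of finite unions of intervals (Theorem 4.1).

**Explicit hazards and sharp thresholds.** A condition on the hazard alone implies the criterion under arbitrary independent censoring (Theorem 4.5). It is sharp in the Weibull family. On a grid of visits the criterion has the same form and a different threshold (Section 5).

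**True effects.** Under the hazard condition, positive curvature survives correct adjustment for baseline covariates when all covariates are bounded. It also survives log-linear effects of the marker in a Gaussian rare-event benchmark (Section 6).

### Organisation

Section 2 states the assumptions and Section 3 links the score to the fitted curve. Sections 4 and 5 treat continuous records and visits. Section 6 leaves the null, and Section 7 considers interpretation and scope.

## 2 The model

Subjects are independent and identically distributed. The event time $T$ has hazard $\lambda$ and cumulative hazard $\Lambda$, and $C>0$ is the censoring time. Put $U=T\wedge C$, assumed finite, and $\Delta=\mathbf 1\{T\le C\}$. We call the law of $(T,C)$ the *design*. Throughout, $0<\Lambda(t)<\infty$ for all $t>0$, so events can occur arbitrarily early.

A *marker* is a real, jointly measurable, strictly stationary process $X$ with $\mathbb E|X(0)|<\infty$. We centre it so that $\mathbb EX(0)=0$. It *fluctuates* if $\mathbb P\{X(t)\ne X(0)\}>0$ for some $t$. Ergodicity is not assumed, so each subject may have their own level and variability. The fitted covariate is

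$$W=\bar X_U,\qquad \bar X_t=\frac1t\int_0^tX(u)\,\mathrm du,\qquad \bar X_0=X(0).$$

Sections 3–5 assume the *null specification*

$$X,\ T\text{ and }C\text{ are mutually independent.}\tag{1}$$

The analyst models the log hazard ratio by a curve $f(W)$. The *two-term model* is

$$f_\theta(w)=\theta_1w+\theta_2\varphi(w),$$

where $\varphi:\mathbb R\to\mathbb R$ is convex. It includes the quadratic, the linear spline with one knot, and the restricted cubic spline with three knots. Statements about fitted curves assume

$$\mathbb E\exp\{\eta(|X(0)|+|\varphi(X(0))|)\}<\infty\quad\text{for some }\eta>0.\tag{M}$$

More generally, a *working space* $\mathcal V$ is a linear space of continuous functions that contains $w$ and $\varphi$, and whose members are $O(1+|w|+|\varphi(w)|)$. For a bounded marker, neither this growth condition nor (M) is a restriction.

Let $I$ be the smallest closed interval that contains $W$ almost surely. A curve is *U-shaped* if it is convex and is not monotone on $I$. It then falls to a minimum in the interior of $I$ and rises again. It is an *inverted U* if its negative is U-shaped.

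Finally, $Y\le_{\rm cx}Y'$ means that $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all convex $\varphi$. We use two classical characterisations for integrable variables with equal means (Strassen 1965; Shaked and Shanthikumar 2007, Section 3.A). The order holds if and only if $\mathbb E|Y-k|\le\mathbb E|Y'-k|$ for all $k$. It also holds if and only if some coupling has $\mathbb E(Y'\mid Y)=Y$. By the second characterisation, ordered variables with the same finite expectation for one strictly convex function have the same law.

## 3 Observed-data target and its shape

### 3.1 Population score and two-length representation

Let $Q_t$ be the law of $W$ given $U\ge t$, and write $Q_tf=\int f\,\mathrm dQ_t$. The event subdistribution is $F_1(\mathrm dt)=\mathbb P(U\ge t)\lambda(t)\,\mathrm dt$, with total mass $p=\mathbb P(\Delta=1)>0$. The population log partial likelihood relative to the flat curve, and its score at that curve, are

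$$\mathbb M(f)=\mathbb E[\Delta\{f(W)-\log Q_Ue^f\}],\qquad \Psi(f)=\mathbb E[\Delta\{f(W)-Q_Uf\}].$$

We allow $\mathbb M(f)=-\infty$. A *least-false curve* is a maximiser of $\mathbb M$ over the working space. Put $m_f(t)=\mathbb Ef(\bar X_t)$.

**Lemma 3.1 (Stationary averages).**

1. $\bar X_t\to X(0)$ almost surely as $t\downarrow0$.
2. If $\varphi$ is convex and $\mathbb E\varphi(X(0))<\infty$, then $m_\varphi$ is continuous on $[0,\infty)$, satisfies $\varphi(0)\le m_\varphi\le m_\varphi(0)$, and $t\,m_\varphi(t)$ is subadditive.
3. For $F_1$-almost every $t$, the support of $\bar X_t$ is contained in that of $Q_t$.

*Proof.* Lebesgue's differentiation theorem and Fubini's theorem give the first statement at almost every starting time. Stationarity transfers it to time zero.

Jensen's inequality gives $\varphi(\bar X_t)\le t^{-1}\int_0^t\varphi(X(u))\,\mathrm du$, and $\varphi$ has an affine minorant. Averages of identically distributed integrable variables are uniformly integrable, so the family $\varphi(\bar X_t)$ is too. This gives continuity, and Jensen's inequality gives the bounds. For subadditivity, write $\bar X_{s+t}$ as a weighted mean of the averages over $[0,s]$ and $[s,s+t]$, and use convexity and stationarity.

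For $F_1$-almost every $t$ we have $\mathbb P(t\le U<t+\delta)>0$ for all $\delta>0$. An open set charged by $\bar X_t$ is charged by $\bar X_u$ for all $u$ near $t$, by Fatou's lemma. It is therefore charged by $Q_t$. ∎

For bounded measurable $h$, define the design functional

$$\mathcal Lh=\mathbb E\int_0^U\{h(t)-h(U)\}\lambda(t)\,\mathrm dt=p\{\mathbb Eh(S)-\mathbb Eh(V)\}.\tag{2}$$

Here $(S,V)$ is independent of $X$ and has law $p^{-1}\mathbf 1\{t<s\}\lambda(t)\,\mathrm dt\,\mathbb P(U\in\mathrm ds)$. Thus $S$ is the record length of a case, and $V$ is that of a control drawn from its risk set. The functional $\mathcal L$ is continuous under bounded pointwise convergence.

**Proposition 3.2 (Two-length representation).** Under (M), for every $f\in\mathcal V$,

$$\Psi(f)=\mathcal Lm_f=p\{\mathbb Ef(\bar X_S)-\mathbb Ef(\bar X_V)\},\tag{3}$$

$$\mathbb M(f)\le\Psi(f),\qquad \mathbb M(\varepsilon f)=\varepsilon\Psi(f)+O(\varepsilon^2)\quad(\varepsilon\to0).\tag{4}$$

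In particular, linear curves have score zero.

*Proof.* By (1), $\mathbb E\{f(W)\mid U,\Delta\}=m_f(U)$. Substituting this and the formula for $F_1$ gives (3). The inequality in (4) is Jensen's.

The function $\exp\{\eta(|w|+\varphi^+(w))\}$ is convex, so by Lemma 3.1 its $Q_t$-integral is bounded in $t$. Since $|f|=O(1+|w|+\varphi^+)$, it follows that $\log Q_te^{\varepsilon f}=\varepsilon Q_tf+O(\varepsilon^2)$ uniformly in $t$. Finally, $\mathbb E\bar X_t=0$ for all $t$. ∎

### 3.2 Existence, uniqueness and shape

**Proposition 3.3 (The fitted curve is not monotone).** Assume (M) and $\Psi(\varphi)\ne0$. Any least-false curve $f$ in any working space satisfies $\Psi(f)\ge\mathbb M(f)>0$ and is not monotone on $I$.

*Proof.* The inequalities follow from (4), by comparison with $\varepsilon\varphi$. Suppose that $f$ is non-decreasing on $I$; the other case is symmetric. Note that $0\in I$ and $Q_tw=0$.

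Put $L_t(\varepsilon)=\log Q_te^{f-\varepsilon w}$. This is convex in $\varepsilon$, and $L_t(0)$ is finite for $F_1$-almost every $t$. On $I$,

$$e^{f(w)-\eta w}\le e^{f(w)}+e^{f(0)+\eta|w|}.$$

Also $Q_te^f\ge e^{Q_tf}$ is bounded away from zero. Hence $L_t(\eta)-L_t(0)$ is bounded above in $t$, and monotone convergence of the difference quotients gives

$$0\ \ge\ \lim_{\varepsilon\downarrow0}\frac{\mathbb M(f-\varepsilon w)-\mathbb M(f)}{\varepsilon}=\int\frac{Q_t\{w(e^f-e^{f(0)})\}}{Q_te^f}\,F_1(\mathrm dt).$$

The function $w(e^{f(w)}-e^{f(0)})$ is non-negative on $I$. So, for almost every $t$, $f$ equals $f(0)$ on the support of $Q_t$. By Lemma 3.1(3), $f(\bar X_t)=f(0)$ almost surely for almost every $t$ as well. Then $\mathbb M(f)=0$, a contradiction. ∎

**Theorem 3.4 (The score determines the shape).** Assume (M) and one of the following:

- (i) $X$ fluctuates and $\varphi$ is strictly convex;
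- (ii) the random variables $1$, $X(0)$ and $\varphi(X(0))$ are linearly independent.

Then the two-term model has a unique least-false parameter $\theta^\dagger$. Its curve is U-shaped, flat or an inverted U according as $\Psi(\varphi)$ is positive, zero or negative.

*Proof. Step 1: non-degeneracy.* Let $\theta\ne0$. We claim that $f_\theta(\bar X_t)$ is non-degenerate on a set of $t$ of positive $F_1$-measure. Otherwise it is degenerate along a sequence $t_n\downarrow0$, because $F_1$ charges every interval $(0,\delta)$. Then $f_\theta(X(0))$ is degenerate, which contradicts (ii).

Under (i), each level set of $f_\theta$ has at most two points. The process $u\mapsto t_n^{-1}\int_u^{u+t_n}X$ is stationary and continuous and takes its values in such a set, so its paths are constant. Letting $n\to\infty$ gives $X(u)=X(0)$ almost surely for every $u$, which contradicts (i).

*Step 2: existence and uniqueness.* The map $\theta\mapsto\mathbb M(f_\theta)$ is concave by Hölder's inequality and upper semicontinuous by Fatou's lemma. By Step 1 and Lemma 3.1(3), it is strictly concave where finite. For the same reasons, when $\theta\ne0$,

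$$\lim_{r\to\infty}\frac{\mathbb M(rf_\theta)}r=\int\Big\{\mathbb Ef_\theta(\bar X_t)-\sup_{\operatorname{supp}Q_t}f_\theta\Big\}F_1(\mathrm dt)<0.$$

The closed convex set $\{\theta:\mathbb M(f_\theta)\ge0\}$ thus contains the origin and no ray from it. It is compact, and a unique maximiser exists.

*Step 3: shape.* We have $\Psi(f_\theta)=\theta_2\Psi(\varphi)$. If $\Psi(\varphi)=0$, then (4) gives $\theta^\dagger=0$. Otherwise Proposition 3.3 shows that $\theta_2^\dagger\Psi(\varphi)>0$ and that the curve is not monotone on $I$. ∎

### 3.3 Consistency

**Proposition 3.5 (What the software returns).** In Theorem 3.4, let $X$ be bounded. The Cox estimator based on all events converges in probability to $\theta^\dagger$. The likelihood-ratio statistic for $\theta_2=0$, divided by $2n$, converges in probability to $\mathbb M(f_{\theta^\dagger})$. If $\Psi(\varphi)\ne0$, the usual test of linearity therefore rejects with probability tending to one.

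*Proof.* The empirical criterion is $n^{-1}\sum_i\Delta_i\{f(W_i)-\log Q_{n,U_i}e^f\}$, where $Q_{n,t}$ is the empirical risk-set law. For fixed $f$ its summands are uniformly bounded.

Given $\delta>0$, choose $t_0$ with $\mathbb P(U\ge t_0)>0$ and $\mathbb P(U>t_0)<\delta$. The Glivenko–Cantelli theorem gives $Q_{n,t}e^f\to Q_te^f$ uniformly on $[0,t_0]$, and later events contribute $O(\delta)$ in the limit. So the criterion converges pointwise to $\mathbb M$.

Pointwise convergence in probability of concave functions is locally uniform, and their maximisers converge when the limit has a unique maximiser (Andersen and Gill 1982, Appendix II). Apply this to the two-term model and to the linear submodel, whose unique maximiser is zero. ∎

## 4 Continuous-time geometry under follow-up averaging

### 4.1 The exact criterion

For a finite union $B$ of bounded intervals, put

$$\Gamma_B(t)=\frac{|B\,\triangle\,(B+t)|}{t},$$

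where $|\cdot|$ is Lebesgue measure. This is at most twice the number of intervals.

**Theorem 4.1 (Exact criterion for a universal U-shape).** For a given design, the following are equivalent under the null specification.

- (a) For every fluctuating marker and strictly convex $\varphi$ satisfying (M), the least-false curve of the two-term model is U-shaped.
- (b) For every marker, $\bar X_V\le_{\rm cx}\bar X_S$.
- (c) $\mathcal L\Gamma_B\ge0$ for every finite union $B$ of bounded intervals.

If they fail, some bounded marker and some smooth strictly convex $\varphi$ give an inverted U.

The proof rests on two lemmas. They hold for any positive random lengths $S,V$ independent of the marker, with $\mathcal Lh$ read as $\mathbb Eh(S)-\mathbb Eh(V)$. The first uses the standard decomposition of an $L^1$ distance into cuts (Deza and Laurent 1997).

**Lemma 4.2 (Reduction to sets).** Condition (c) implies (b). If (c) fails, some bounded marker has $\mathbb E|\bar X_S|<\mathbb E|\bar X_V|$.

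*Proof.* For $x\in L^1(\mathbb R)$ put

$$A_x(t)=\frac1t\int_{\mathbb R}\Big|\int_u^{u+t}x\Big|\,\mathrm du.$$

Then $A_x\le\|x\|_1$ and $|A_x-A_{x'}|\le\|x-x'\|_1$.

Assume (c). First let $x$ be a compactly supported step function with integral zero, and let $y$ be its compactly supported primitive. Put $B_r=\{y>r\}$ for $r>0$ and $B_r=\{y<r\}$ for $r<0$. These are finite unions of bounded intervals, and

$$|y(u+t)-y(u)|=\int_{\mathbb R}|\mathbf 1_{B_r}(u+t)-\mathbf 1_{B_r}(u)|\,\mathrm dr.$$

Hence $A_x=\int\Gamma_{B_r}\,\mathrm dr$ and $\mathcal LA_x\ge0$. By density, this holds for every integrable $x$ with integral zero.

For any compactly supported integrable $x$, apply this to $x-x(\cdot-R)$. At each fixed $t$, its function $A$ equals $2A_x(t)$ once $R$ is large. So again $\mathcal LA_x\ge0$.

Now take the random function $x=(X-k)\mathbf 1_{[0,R]}$. Windows contained in $[0,R]$ contribute $(R-t)\mathbb E|\bar X_t-k|$ to $\mathbb EA_x(t)$ when $R>t$. The others contribute at most $2t\,\mathbb E|X(0)-k|$. Therefore

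$$R^{-1}\mathbb EA_x(t)\to\mathbb E|\bar X_t-k|,$$

with the bound $\mathbb E|X(0)-k|$. It follows that $\mathbb E|\bar X_S-k|\ge\mathbb E|\bar X_V-k|$ for every $k$. The means agree, so (b) holds.

Conversely, suppose $\mathcal L\Gamma_B<0$. Let $y$ be the convolution of $\mathbf 1_B$ with the uniform density on $[0,\delta]$, and put $x=y'$. As $\delta\downarrow0$, $A_x\to\Gamma_B$ boundedly, so we can fix $\delta$ with $\mathcal LA_x<0$.

Repeat $x$ with a large period $R$ and shift it by a uniform random phase. This defines a bounded centred marker. It has $R\,\mathbb E|\bar X_t|\le\|x\|_1$, and $R\,\mathbb E|\bar X_t|=A_x(t)$ once $R$ exceeds $t$ plus the diameter of the support of $x$. For large $R$, therefore, $\mathbb E|\bar X_S|<\mathbb E|\bar X_V|$. ∎

The next lemma shows that the weak inequalities in (b) force strict ones.

**Lemma 4.3 (Strictness).** Assume (b), and that $\mathbb P(S<t)>\mathbb P(V<t)$ for all small $t>0$. Let $X$ be a square-integrable fluctuating marker, and let $\varphi$ be strictly convex with $\mathbb E\varphi(X(0))<\infty$. Then $\mathbb E\varphi(\bar X_S)>\mathbb E\varphi(\bar X_V)$.

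*Proof.* For $\omega\ne0$ put $h_\omega(t)=\sin(\omega t/2)/(\omega t/2)$, and put $h_0=1$. Fix $\omega\ne0$ and consider the marker $\cos(\omega t+\Theta)$ with a uniform phase $\Theta$. Its average over $[0,t]$ has the law of $h_\omega(t)\cos\Theta$. By (b), $\mathcal Lh_\omega^2\ge0$.

Suppose that equality holds. Then $h_\omega(S)\cos\Theta$ and $h_\omega(V)\cos\Theta$ are convexly ordered with equal variances, so they have the same law. Comparing even moments shows that the bounded variables $h_\omega^2(S)$ and $h_\omega^2(V)$ have the same law. For small $t$, however,

$$\{u>0:h_\omega^2(u)>h_\omega^2(t)\}=(0,t).$$

This gives $\mathbb P(S<t)=\mathbb P(V<t)$, a contradiction. Thus $\mathcal Lh_\omega^2>0$ for every $\omega\ne0$.

The marker $X$ is mean-square continuous, being the uniform $L^2$ limit of its moving averages by Lemma 3.1. It therefore has a spectral measure $\nu$, and $\operatorname{Var}\bar X_t=\int h_\omega^2(t)\,\nu(\mathrm d\omega)$. Since $X$ fluctuates, $\nu$ is not concentrated at zero. Hence

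$$\operatorname{Var}\bar X_S-\operatorname{Var}\bar X_V=\int\mathcal Lh_\omega^2\,\nu(\mathrm d\omega)>0.$$

So $\bar X_S$ and $\bar X_V$ are convexly ordered and have different laws. This excludes equality for $\varphi$. ∎

*Proof of Theorem 4.1.* Lemma 4.2 gives (c)⇒(b). By (2),

$$\mathcal L\mathbf 1_{(0,t)}=\Lambda(t)\,\mathbb P(U\ge t)>0$$

for small $t$. Under (b), Lemma 4.3 and (3) therefore give $\Psi(\varphi)>0$, and Theorem 3.4 gives (a).

If (c) fails, take the marker from Lemma 4.2. It necessarily fluctuates. For small $\delta>0$, the function $\varphi(w)=(w^2+\delta^2)^{1/2}$ has $\Psi(\varphi)<0$. Theorem 3.4 gives an inverted U, so (a) fails. ∎

**Remark (Variability appears protective).** For a bounded fluctuating marker, consider the within-subject variance $U^{-1}\int_0^UX^2-W^2$ as a covariate. Its first term is a stationary average and has score zero. Under Theorem 4.1 its score is therefore $-\Psi(w^2)<0$.

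### 4.2 A condition on the hazard alone

Let $\tau\le\infty$ be a bound on follow-up, and put $g(t)=\lambda(t)/t$. Consider the condition

$$t\mapsto g(t)-g(s-t)\ \text{ is non-increasing on }(0,s),\quad\text{for every finite }s\le\tau.\tag{H}$$

It holds whenever $\lambda(t)/t$ is non-increasing. This covers all non-increasing hazards, all concave hazards, and Weibull and log-logistic hazards of shape at most $2$.

It also holds for the Gompertz hazard $\lambda(t)\propto e^{\alpha t}$ when $0<\alpha\tau\le2$. To see this, scale time so that $\alpha=1$. Then $g'(x)\propto(x-1)e^x/x^2$, and we need $g'(x)+g'(y)\le0$ for $x\le y$ and $x+y\le2$. This is clear if $y\le1$. Otherwise it follows from $y-1\le1-x$ and $e^y/y^2\le e^x/x^2$.

Condition (H) is preserved under addition, so a constant Makeham term may be included. For a mortality rate that doubles every eight years, it allows 23 years of follow-up.

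The proof of sufficiency needs an inequality for subadditive functions. Its discrete form is a fractional relative of the problem of splitting $\{1,\dots,r\}$ into sets of equal sum (Straight and Schillo 1979), and we use the pairing induction familiar from that problem.

**Lemma 4.4 (Initial segments).** If $a_1,\dots,a_n$ is subadditive, then

$$\sum_{k=1}^r\Big(a_k-\frac kna_n\Big)\ge0\qquad(0\le r\le n).\tag{5}$$

If $m$ is continuous on $[0,s]$ and $t\,m(t)$ is subadditive, then $\int_0^rt\{m(t)-m(s)\}\,\mathrm dt\ge0$ for $0\le r\le s$.

*Proof.* We use induction on $r+n$. The case $r=0$ is empty. The case $r=n$ reduces to $r=n-1$, since the last term vanishes.

If $n/2\le r<n$, pair $k$ with $n-k$ among the indices $n-r,\dots,r$. By subadditivity these terms have non-negative sum. The remaining terms form the case $(n-r-1,n)$.

If $1\le r<n/2$, then $a_n/n\le\max\{a_r/r,\ a_{n-r}/(n-r)\}$. So (5) follows from the cases $(r,r)$ and $(r,n-r)$.

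For the integral, apply (5) to $a_k=(ks/n)\,m(ks/n)$ with upper index $\lfloor nr/s\rfloor$. Multiply by $s/n$ and let $n\to\infty$. ∎

**Theorem 4.5 (U-shape under arbitrary censoring).** Assume (H). For every finite $s\le\tau$ and every continuous $m$ on $[0,s]$ with $t\,m(t)$ subadditive,

$$D_m(s):=\int_0^s\{m(t)-m(s)\}\lambda(t)\,\mathrm dt\ge0.\tag{6}$$

Consequently, statements (a)–(c) of Theorem 4.1 hold for every censoring law with $U\le\tau$.

*Proof.* Put $z(t)=t\{m(t)-m(s)\}$ and $k(t)=\{g(t)-g(s-t)\}^+$. Then

$$D_m(s)=\int_0^s\min\{g(t),g(s-t)\}\,z(t)\,\mathrm dt+\int_0^sk(t)z(t)\,\mathrm dt.\tag{7}$$

Both integrands are bounded in absolute value by a multiple of $\lambda$. The first weight is symmetric about $s/2$, and subadditivity gives $z(t)+z(s-t)\ge0$. So the first integral is non-negative.

By (H), $k$ is non-increasing, so each set $\{k>y\}$ is an initial interval, of length $r(y)$ say. The second integral equals

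$$\int_0^\infty\int_0^{r(y)}z(t)\,\mathrm dt\,\mathrm dy,\tag{8}$$

which is non-negative by Lemma 4.4. This proves (6).

The function $t\,\Gamma_B(t)$ is subadditive, by the triangle inequality for symmetric differences. Also $\Gamma_B$ is continuous and is constant near zero. Hence $\mathcal L\Gamma_B=\mathbb ED_{\Gamma_B}(U)\ge0$, which is (c). ∎

Spline bases are convex but not strictly convex. They are covered as follows.

**Corollary 4.6 (Splines and larger models).** Assume (H), (M) and $U\le\tau$.

1. Let $\lambda$ be continuous on $[0,\infty)$ with $\lambda(0)>0$. If $\varphi$ is convex and $\mathbb E\varphi(W)<\mathbb E\varphi(X(0))$, then $\Psi(\varphi)>0$. Under condition (ii) of Theorem 3.4, the two-term curve is then U-shaped.
2. Whenever $\Psi(\varphi)>0$, a least-false curve in any working space is neither monotone nor concave on $I$.

*Proof.* For the first part, put $m=m_\varphi$ and suppose $m(s)<m(0)$. Then $\int_0^rz>0$ for all small $r>0$. Since $k(t)\to\infty$ as $t\downarrow0$, we have $0<r(y)\to0$ as $y\to\infty$. So (8) is positive. By hypothesis $m(U)<m(0)$ with positive probability, whence $\Psi(\varphi)=\mathbb ED_m(U)>0$.

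For the second part, $\bar X_S$ and $\bar X_V$ lie in $I$, by Lemma 3.1(3). The coupling supplied by (b) gives $\Psi(f)\le0$ for every $f\in\mathcal V$ that is concave on $I$. Now apply Proposition 3.3. ∎

The inequality assumed in the first part says only that Jensen's inequality is strict for some subjects' records.

### 4.3 Sharpness

**Proposition 4.7 (Weibull threshold).** Suppose that for some $s>0$,

$$\int_0^s\frac{\lambda(t)}t\,\mathrm dt<\frac{2\Lambda(s)}s.\tag{9}$$

Then the design with hazard $\varepsilon\lambda$ and $C\equiv s$ violates the conditions of Theorem 4.1 for all small $\varepsilon>0$. In particular, a Weibull event law satisfies those conditions under every censoring law if and only if its shape $\kappa$ is at most $2$.

*Proof.* Let $\rho(x)$ be the distance from $x$ to the nearest even integer. For odd $n$ put $h_n(t)=\rho(nt/s)/t$, so that $h_n(s)=1/s$. The periodic function $\rho$ has mean $1/2$, and $g$ is integrable on $(0,s)$ by (9). The Riemann–Lebesgue lemma gives

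$$D_{h_n}(s)\to\frac12\int_0^sg(t)\,\mathrm dt-\frac{\Lambda(s)}s<0.$$

Fix $n$ with $D_{h_n}(s)<0$. As $\varepsilon\downarrow0$ we have $\mathbb P(U=s)\to1$, so $\varepsilon^{-1}\mathcal Lh_n\to D_{h_n}(s)$. Thus $\mathcal Lh_n<0$ for small $\varepsilon$.

Put $\delta=s/n$ and $B_J=\bigcup_{0\le j<J}[2j\delta,(2j+1)\delta)$. Then $\Gamma_{B_J}/(2J\delta)\to h_n$ boundedly as $J\to\infty$. So (c) fails for large $J$.

For a Weibull hazard with $\kappa>1$, inequality (9) reads $\kappa/(\kappa-1)<2$, that is, $\kappa>2$. After rescaling time, multiplying such a hazard by a small constant amounts to censoring the original law early. For $\kappa\le2$, Theorem 4.5 applies. ∎

The markers behind this failure oscillate. For a quadratic fit, a simple restriction on the marker removes the need for (H).

**Proposition 4.8 (Monotone autocovariance).** Let $\varphi(w)=w^2$ and assume (M). If $X$ fluctuates and its autocovariance $c(t)$ is non-increasing for $t\ge0$, the least-false curve is U-shaped for every design.

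*Proof.* The function $c$ is continuous. Also $c(t)<c(0)$ for $t>0$, since otherwise $X$ would not fluctuate. The variance

$$v(t)=\operatorname{Var}\bar X_t=2\int_0^1(1-x)c(tx)\,\mathrm dx$$

is non-increasing. If $v(t)=v(s)$ with $0<t<s$, then $c(tx)=c(sx)$ on $[0,1]$, and iteration gives $c(s)=c(0)$. So $v$ is strictly decreasing and $\Psi(\varphi)=\mathcal Lv>0$. Apply Theorem 3.4. ∎

## 5 Grouped-time geometry

Suppose now that the marker is a centred stationary sequence $X_0,X_1,\dots$, read at times $0,1,\dots$. A subject has $N=\lceil U\rceil$ readings, and

$$W=\bar X_N,\qquad \bar X_k=k^{-1}(X_0+\dots+X_{k-1}).$$

Assume $\mathbb P(N\ge2)>0$. The analyst either keeps the exact exit times, or replaces $U$ by $N$ and uses Breslow's rule for ties. The calculation behind (3) gives $\Psi(f)=\mathcal Lm_f$ in both cases, where now

$$\mathcal Lh=\mathbb E\sum_{k<N}q_k\{h(k)-h(N)\},\qquad q_k=\begin{cases}\Lambda(k)-\Lambda(k-1)&\text{for exact times,}\\ \mathbb P(N=k,\Delta=1\mid N\ge k)&\text{for Breslow ties.}\end{cases}$$

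In both cases $q_1>0$. Define integer lengths $S<V$ by $\mathbb P(S=k,V=n)\propto q_k\mathbb P(N=n)$.

**Theorem 5.1 (Exact criterion on a grid).** Theorem 4.1 holds in this setting with two changes. In (a), the marker must also be non-binary, meaning that $X_0$ is not confined to two points. In (c), $B$ ranges over finite subsets of $\mathbb Z$, with counting measure.

The equivalent conditions hold if, for every $n$ in the support of $N$,

$$k\mapsto\frac{q_k}k-\frac{q_{n-k}}{n-k}\ \text{ is non-increasing on }\{1,\dots,n-1\}.\tag{10}$$

In particular, they hold if $q_k/k$ is non-increasing.

*Proof.* We go through the places where continuous time was used.

*Shape.* For almost every event time, the risk set gives positive weight to subjects with the same $N$ as the case. This replaces Lemma 3.1(3). Step 1 of Theorem 3.4 holds because events with $N=1$ have positive probability and $X_0$ is non-binary. The rest of the proofs of Propositions 3.2 and 3.3 and Theorem 3.4 is unchanged.

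*Reduction to sets.* In Lemma 4.2, replace integrals over time by sums. A finitely supported sequence with sum zero has a finitely supported primitive, so the level-set identity applies directly. For the converse, take $x_j=\mathbf 1_B(j+1)-\mathbf 1_B(j)$, repeated with a long period and given a uniform integer phase. This marker takes the three values $0,\pm1$.

*Strictness.* In Lemma 4.3, use $h_\omega(k)=\sin(k\omega/2)/\{k\sin(\omega/2)\}$ for $0<|\omega|\le\pi$. Then $h_\omega^2(k)=1$ only at $k=1$. Since $\mathbb P(S=1)>0=\mathbb P(V=1)$, the laws of $h_\omega^2(S)$ and $h_\omega^2(V)$ differ, as the proof requires.

*Sufficiency of (10).* Use (7) with sums and $g(k)=q_k/k$. The first sum is non-negative by pairing. The second is a non-negative combination of the sums in (5). ∎

For independent exponential event and censoring times, $q_k$ is constant in both analyses. Grouping therefore does not remove the U-shape. It does change the boundary of universality.

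**Corollary 5.2 (Weibull threshold on a grid).** With exact exit times, Weibull hazards of shape $\kappa$ satisfy the conditions of Theorem 5.1 for every scale and censoring law if and only if $\kappa\le\log_23$.

*Proof.* Here $q_k=\varepsilon\{k^\kappa-(k-1)^\kappa\}$ for some $\varepsilon>0$. For $\kappa\le1$ this is non-increasing.

Let $1<\kappa\le\log_23$. Then $q_2/q_1=2^\kappa-1\le2$. For $k\ge2$, use $(t+1)^{\kappa-1}\le t^{\kappa-1}\{1+(\kappa-1)/t\}$ and Chebyshev's integral inequality on $[k-1,k]$. They give

$$\frac{q_{k+1}}{q_k}\le1+(\kappa-1)\log\frac k{k-1}\le1+\frac1k,$$

because $k\log\{k/(k-1)\}\le2\log2$ and $2(\kappa-1)\log2<1$. So $q_k/k$ is non-increasing.

For $\kappa>\log_23$, take $C\equiv3$ and an alternating sequence of signs with random phase. The values of $m(k)=\mathbb E|\bar X_k|$ at $k=1,2,3$ are $1,0,1/3$. As $\varepsilon\downarrow0$, therefore, $\varepsilon^{-1}\mathcal Lm\to(3-2^\kappa)/3<0$, and (b) fails. ∎

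## 6 The least-false curve in the presence of true effects

### 6.1 Adjustment for baseline covariates

**Proposition 6.1 (Adjustment leaves positive curvature).** Let $Z$ be a bounded baseline vector and let $X$ be bounded. Given $Z$, suppose that $X$, $T$ and $C$ are independent, that $X$ is stationary, and that $T$ has hazard $\lambda(t)e^{\beta_0^\top Z}$. Assume (H) and $U\le\tau$. Suppose also that $X$ fluctuates given $Z$ with positive probability, and that $\varphi$ is strictly convex. Then every least-false predictor of the form $\beta^\top Z+f_\theta(W)$ has $\theta_2>0$.

*Proof.* Put $\xi=(\beta-\beta_0)^\top Z+f_\theta(W)$. Let $\tilde Q_t$ be the risk-set law of $(Z,W)$ tilted by $e^{\beta_0^\top Z}$. Relative to its value at $(\beta_0,0)$, the criterion is $\mathbb E[\Delta(\xi-\log\tilde Q_Ue^\xi)]$. By Jensen's inequality it is bounded above by its derivative at zero in the direction $\xi$, which is

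$$\mathbb E[\Delta(\xi-\tilde Q_U\xi)]=\mathbb E[\xi\{\Delta-e^{\beta_0^\top Z}\Lambda(U)\}]=\theta_2\,\mathbb E\Psi_Z(\varphi).$$

Here $\Psi_Z$ is the score (3) computed given $Z$. The terms in $Z$ and $W$ have conditional score zero.

Each conditional design satisfies (H). Theorem 4.5 and Lemma 4.3 therefore give $\mathbb E\Psi_Z(\varphi)>0$. The supremum of the criterion is then positive, and a positive value requires $\theta_2>0$. ∎

### 6.2 The Gaussian rare-event benchmark

Let $X$ be a fluctuating Gaussian marker with variance $\sigma^2$. Let $G$ be a centred measurable process, jointly Gaussian with $X$ and with bounded variance. Take $C\equiv\tau<\infty$, and let the hazard given $(X,G)$ be

$$\varepsilon\lambda(t)\exp\{G(t)-\tfrac12\operatorname{Var}G(t)\}.$$

Thus $G(t)$ may be any multiple of the current value, the running mean, or a subject's usual level.

Let $S$ have density $\lambda/\Lambda(\tau)$ on $(0,\tau)$. With $v(t)=\operatorname{Var}\bar X_t$ and $\mu(t)=\operatorname{Cov}(\bar X_t,G(t))$, put

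$$v_0=v(\tau),\qquad \mu_1=\mathbb E\mu(S),\qquad v_1=\mathbb Ev(S)+\operatorname{Var}\mu(S).$$

**Proposition 6.2 (A log-linear effect acquires a nadir).** Assume (H) and $v_0>0$, and fit $\theta_1w+\theta_2w^2$. Then $v_1>v_0$, and for all small $\varepsilon$ every least-false parameter has $\theta_2>0$. Put

$$\theta_1^0=\frac{\mu_1}{v_1},\qquad\theta_2^0=\frac12\Big(\frac1{v_0}-\frac1{v_1}\Big).$$

If $\theta_2^0<1/(2\sigma^2)$, least-false parameters exist for small $\varepsilon$ and converge to $\theta^0$ as $\varepsilon\downarrow0$. The nadir then converges to

$$w_*=-\frac{\mu_1v_0}{v_1-v_0}.\tag{11}$$

*Proof.* By (6), Lemmas 4.2 and 4.3 apply with $V\equiv\tau$. They give $\mathbb Ev(S)>v_0$, so $v_1>v_0$.

Fix $\theta$ with $\theta_2<1/(2\sigma^2)$. Since $v(t)\le\sigma^2$, the variables $e^{f_\theta(\bar X_t)}$ are bounded in $L^{1+\delta}$ for some $\delta>0$. The conditional density of $T$ is at most its hazard. Hölder's inequality therefore gives $\mathbb E\{\Delta e^{f_\theta(W)}\}=O(\varepsilon)$, and also $\mathbb P(\Delta=1)=O(\varepsilon)$. Hence $Q_te^{f_\theta}\to\mathbb Ee^{f_\theta(\bar X_\tau)}$ uniformly in $t\le\tau$.

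Weighting by $\exp\{G(t)-\frac12\operatorname{Var}G(t)\}$ gives $\bar X_t$ the law $N(\mu(t),v(t))$. By dominated convergence,

$$\frac{\mathbb M(f_\theta)}{\varepsilon\Lambda(\tau)}\to\mathbb M_0(\theta)=\theta_1\mu_1+\theta_2(v_1+\mu_1^2)-\log\mathbb Ee^{f_\theta(\bar X_\tau)}.$$

By concavity, the convergence is locally uniform on $\{\theta_2<1/(2\sigma^2)\}$. The function $\mathbb M_0$ is a strictly concave exponential-family log likelihood. Its maximiser tilts $N(0,v_0)$ into $N(\mu_1,v_1)$, and so equals $\theta^0$. This proves every claim when $\theta_2^0<1/(2\sigma^2)$.

Otherwise, choose $0<b<1/(2\sigma^2)$. On the half-plane $\{\theta_2\le b\}$, $\mathbb M_0$ has a unique maximiser $\theta^b$, and it lies on the line $\theta_2=b$. For small $\varepsilon$, the value of $\mathbb M$ at $\theta^b$ exceeds all its values on the half-circle of radius $b/2$ about $\theta^b$ in that half-plane. By concavity, it exceeds every value with $\theta_2\le0$. ∎

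**Remark 6.3 (Size of the effect).** The limit argument applies equally to visit averages whenever $v_1>v_0$. Take ten visits, a constant hazard, $X_j=A+e_j$ and $G=\beta A$. Let $A$ and the $e_j$ be independent centred normal variables with standard deviation 12, which is a plausible scale for systolic blood pressure in mmHg. Then

$$v_0=158.4,\qquad v_1=144+14.4\sum_{k=1}^{10}k^{-1}=186.18,\qquad\mu_1=144\beta.$$

So $\theta_2^0=4.71\times10^{-4}$, which is below $1/(2\sigma^2)=1/576$. The rare-event limits are as follows.

| True log hazard ratio $\beta$ per unit | 0 | 0.005 | 0.01 | 0.02 |
|---|---|---|---|---|
| Nadir $w_*$, relative to the mean | 0 | −4.1 | −8.2 | −16.4 |
| Share of subjects with $W<w_*$ | 50% | 37% | 26% | 10% |
| Fitted hazard ratio, $W=-30$ against $W=w_*$ | 1.53 | 1.37 | 1.25 | 1.09 |
| True hazard ratio, $A=-30$ against $A=w_*$ | 1.00 | 0.88 | 0.80 | 0.76 |

## 7 Discussion

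### What averaging does

An affine function of follow-up time separates cases from controls in location. A stationary average leaves their means equal and separates them in spread. Under the null, a linear fit therefore converges to the correct value, zero. The artefact appears when the analyst checks for non-linearity, and Proposition 3.5 shows that a larger sample makes it more convincing.

The affine case can be repaired by subtracting a multiple of $U$. Here $\mathbb E(W\mid U)$ is already constant, so there is no trend to subtract. The remedy is the updated average recommended by Wolfe and Strawderman (1996). If every member of the risk set at time $t$ is represented by $\bar X_t$, cases and controls have the same law under (1), and the flat curve is least-false.

### Scope and limitations

Stationarity excludes trends, such as an initial response to treatment or a decline before death. Visit times that depend on the marker are also excluded.

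Condition (H) is sufficient, and we have proved it sharp only within the Weibull family. The exact criterion for a general design is an infinite family of inequalities.

For working spaces of dimension greater than two, we prove that a least-false curve is neither monotone nor concave. We do not prove that it is convex. After covariate adjustment we prove positive curvature, but not an interior nadir. A true effect of the marker itself is treated only in the Gaussian rare-event benchmark.

## 8 Conclusion

Under the null specification and a moment condition, Theorem 4.1 identifies exactly the designs in which follow-up averaging gives every fluctuating stationary marker a U-shaped two-term Cox curve. They include all designs with $\lambda(t)/t$ non-increasing, and Gompertz mortality over about two decades, under any independent censoring. In these designs a significant quadratic term with an interior nadir is what an irrelevant marker produces. Such a fit is not, by itself, evidence of an optimal level.
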